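# Competitive On-Line Linear Regression for Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line linear regression with the square loss and bounded responses, when the weights and the data are measured by arbitrary norms in any dimension. We bound the minimax regret against an adversary by the regret that Nature can force with i.i.d. data from a true regression function. The bound involves neither the dimension nor the norms. If the stochastic regret is $O(T^\alpha)$ with $\alpha<1/3$, so is the adversarial regret. If the stochastic regret is slowly varying, the two have the same leading constant. The exponent $1/3$ is exact: there the adversarial regret can jump to $T$. The bounds come from the Aggregating Algorithm with a log-concave prior. For Hilbert norms we also find the optimal constant at every rate of growth.

## 1 INTRODUCTION

A guarantee that holds for all data sequences might be expected to be much weaker than one that holds for i.i.d. data. For linear regression in $\mathbb R^n$, Vovk [17] showed that it is not. The Aggregating Algorithm (AA) has regret $n\ln T+O(1)$ on every bounded sequence, and a stochastic strategy for Nature already rules out any constant below $n$. He linked this to a similar observation of Freund [5]. He also pointed out that his bound measures weights and data by norms that are not dual.

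These two remarks suggest a question. For which pairs of norms, in finite or infinite dimension, is an adversary no worse than chance?

Later work treats the two cases separately. Stochastic regret is governed by metric entropy in $L_2$ (Haussler and Opper [7], Yang and Barron [20]). Adversarial bounds use entropy in the uniform norm (Vovk [19], Gaillard and Gerchinovitz [6]) or sequential entropy, which determines the rates up to logarithmic factors (Rakhlin and Sridharan [14]). The rates agree when the entropies happen to be comparable. This has to be checked for each class, and it can fail badly.

We show that it suffices to look at the growth of the stochastic regret. Let $A(T)$ and $S(T)$ be the adversarial and stochastic regrets over $T$ trials. For every pair of norms,

$$S(T)=O(T^\alpha),\ \ \alpha<1/3\quad\Longrightarrow\quad A(T)=O(T^\alpha),\tag{1}$$

$$S(2T)/S(T)\to1\quad\Longrightarrow\quad A(T)/S(T)\to1.\tag{2}$$

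Thus (2) extends Vovk's optimal constant to all norms and to infinite dimension. At $\alpha=1/3$, implication (1) fails completely.

## 2 ALGORITHM

A problem consists of a set $X$ of signals and a pool $W$ of experts. The pool is a convex subset of a real vector space, with $W=-W$. On signal $x$, Expert $w$ recommends a number $w\cdot x\in[-1,1]$ that is linear in $w$. This covers suitably scaled balls of any two norms, and any convex symmetric class of functions $X\to[-1,1]$. The protocol is:

> FOR $t=1,\dots,T$
> > Nature announces $x_t\in X$
> > Learner announces $p_t\in\mathbb R$
> > Nature announces $y_t\in[-1,1]$
>
> END FOR.

Put $L_T(\text{Learner}):=\sum_t(y_t-p_t)^2$ and $L_T(w):=\sum_t(y_t-w\cdot x_t)^2$. Let $A(T)$ be the minimax value of $L_T(\text{Learner})-\inf_{w\in W}L_T(w)$.

It is enough to bound $A(T)$ uniformly over the finite subsets of $X$. Indeed, strategies with predictions in $[-1,1]$ form a compact product space. A regret bound on one data sequence is a closed condition, and finitely many sequences involve only finitely many signals.

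So let $X$ be finite. We identify experts that agree on $X$, restrict to the span of $W$, and replace $W$ by its closure. Apart from the trivial case $W=\{0\}$, the pool is now a symmetric convex body in some $\mathbb R^n$, and $X$ spans $\mathbb R^n$. A prime denotes transposition and $|\cdot|$ the Euclidean norm.

For a positive definite matrix $K$, let $\varphi_K$ be the density of $N(0,K)$. For real $T>0$ define

$$Z(K):=\int\max_{w\in W}\varphi_K(z-w)\,dz,\qquad G(T):=\min_K\Big(2\ln Z(K)+T\max_{x\in X}x'Kx\Big).\tag{3}$$

The minimum is attained. On a sublevel set, $K$ is bounded because $Z\ge1$ and $X$ spans, and $\det K$ is bounded below because $Z(K)\ge\operatorname{vol}(W)\det(2\pi K)^{-1/2}$. The algorithm is:

> choose $K$ attaining the minimum in (3)
> $q(z):=\max_{w\in W}\varphi_K(z-w)/Z(K)$
> FOR $t=1,\dots,T$
> > read $x_t$
> > for $y=\pm1$, let $I_y:=\int e^{-(L_{t-1}(z)+(y-z\cdot x_t)^2)/2}q(z)\,dz$
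> > output $p_t:=\frac12\ln(I_1/I_{-1})$
> > read $y_t$
>
> END FOR.

This is the AA with learning rate $1/2$ and prior $q$. For any prior and any real-valued experts, the AA guarantees [18]

$$L_T(\text{Learner})\le-2\ln\int e^{-L_T(z)/2}q(z)\,dz .$$

For every $w\in W$ we have $q\ge\varphi_K(\cdot-w)/Z(K)$. By Jensen's inequality, the right side is therefore at most $2\ln Z(K)+L_T(w)+\sum_tx_t'Kx_t$. Hence

$$A(T)\le G(T).\tag{4}$$

## 3 BOUNDS

We return to arbitrary $X$. A *stochastic strategy* consists of a finitely supported distribution $\mu$ on $X$ and a distribution $\pi$ on $W$. Nature draws $w$ from $\pi$ once. She then generates i.i.d. pairs in which $x_t\sim\mu$ and $y_t=\pm1$ has conditional mean $w\cdot x_t$. Learner is told $\mu$ and $\pi$. Put

$$S(T):=\sup_{\mu,\pi}\ \inf_{\text{Learner}}\mathbf E\big(L_T(\text{Learner})-L_T(w)\big)=\sup_{\mu,\pi}\ \inf_{\text{Learner}}\sum_{t\le T}\mathbf E(p_t-w\cdot x_t)^2 .$$

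The function $S$ is nondecreasing, and $S(T)\le A(T)$. For real $t>0$ we set $S(t):=S(\lceil t\rceil)$. The letter $C$ denotes absolute constants, which may change from line to line. Proofs are in Section 5.

**Theorem 1** *For every problem and every $T$,*

$$A(T)\le C\,S^*(T),\qquad\text{where}\quad S^*(T):=\int_0^1S\Big(\frac{2^{18}\,T\ln^2(e/u)}{u^3}\Big)\,du .\tag{5}$$

*In particular, for $0\le\alpha<1/3$,*

$$A(T)\le\frac{C}{(1-3\alpha)^{5/3}}\ \sup_{t\ge T}\Big(\frac Tt\Big)^\alpha S(t).\tag{6}$$

As the growth of $S$ slows down, the constant factor disappears.

**Theorem 2** *Suppose $S\not\equiv0$ and $\limsup_T S(2T)/S(T)\le2^\alpha$, where $0\le\alpha<1/3$. Then $A(T)=O(S(T))$. If $0<\alpha\le1/5$, then*

$$\limsup_{T\to\infty}\frac{A(T)}{S(T)}\le1+C\sqrt{\alpha\ln(1/\alpha)} .$$

*If $\alpha=0$, then $A(T)/S(T)\to1$.*

In finite dimension there is a version that is uniform over norms and horizons.

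**Theorem 3** *If $W\subset\mathbb R^n$, then $A(T)\le S(T)+Cn\ln(2+S(T)/n)$ for all $T$.*

Let $H(\epsilon)$ be the supremum, over finitely supported $\mu$, of the logarithm of the smallest size of an $\epsilon$-net of $W$ in $L_2(\mu)$. Running the AA on such a net gives

$$S(T)\le2H(\epsilon)+T\epsilon^2.\tag{7}$$

The theorems now turn classical statistical facts into competitive bounds.

**Corollary**

- *(a) Let $2/3<\beta<1$. Suppose $w$ can be estimated from $t$ i.i.d. observations with mean squared $L_2(\mu)$ error $O(t^{-\beta})$, uniformly in $\mu$ and $w$. Then $A(T)=O(T^{1-\beta})$.*
- *(b) If $H(\epsilon)=O(\epsilon^{-p})$ with $0<p<1$, then $A(T)=O(T^{p/(2+p)})$. Moreover, the sequential fat-shattering dimension of $W$ at scale $\gamma$ is $O(\gamma^{-p})$.*
- *(c) If $H(\epsilon)\sim c\ln^r(1/\epsilon)$ with $c,r>0$, then $A(T)\sim2c\,(\frac12\ln T)^r$.*

Vovk's $n\ln T$ is the case $c=n$, $r=1$ of (c).

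The normalization $|w\cdot x|\le1$ is harmless. Theorems 1–3 are proved as bounds on $G$, and replacing $W$ by $\lambda W$ replaces $G(T)$ by $G(\lambda^2T)$. The $L_2$–$L_\infty$ setting of [17] has $\lambda=\sqrt n$.

For Hilbert norms the leading constant can be found at every rate of growth. Write $\Sigma_\mu:=\sum_x\mu(x)xx'$.

**Theorem 4** *Let $W$ be the unit ball of a Hilbert space, and let $X\subset W$ have infinite-dimensional span. Then*

$$A(T)\sim P(T):=\sup_\mu\ \inf_{a>0}\Big(a+\ln\det\big(I+\tfrac Ta\Sigma_\mu\big)\Big).$$

*Nature can force $\mathbf E\big(L_T(\text{Learner})-\inf_WL_T\big)\ge(1-o(1))P(T)$ using a mixture of i.i.d. distributions.*

## 4 COMPARISONS

A known example, essentially on-line isotonic regression [10], shows that the exponent $1/3$ is exact. Let $X=[0,1]$. Let $w_\tau$ equal $1$ on $[\tau,1]$ and $-1$ elsewhere, and let $W$ be the convex hull of the functions $\pm w_\tau$.

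Every expert is a difference of two bounded monotone functions. Hence $H(\epsilon)=O(1/\epsilon)$ [16, Theorem 2.7.5], and (7) gives $S(T)=O(T^{1/3})$. An adversary, however, can present the midpoint of the interval of thresholds consistent with the past, and answer with the sign opposite to $p_t$. Learner loses at least $1$ per trial while some expert loses nothing, so $A(T)=T$.

The transition is abrupt. If $S(T)=O(T^{1/3}\ln^{-c}T)$ with $c>5/3$, then (5) still gives $A(T)=o(T^{1/3})$.

Convexity cannot be dropped: the thresholds alone have $S(T)=O(\ln T)$ and $A(T)=T$. Some bound on the pool is also needed, since with unrestricted weights and signals the regret is linear already in dimension two (Chen et al. [2]). Symmetry is not needed for Theorem 1; see Section 5.5.

The closest general comparisons we know require information beyond the statistical rate. Rakhlin and Sridharan [14] need sequential entropy, whose polynomial order part (b) of the Corollary now supplies when $p<1$. Foster et al. [4] bound the regret for Lipschitz losses by classical Rademacher averages, provided the norm has the UMD property. Qian et al. [13] build priors for the AA from signals known in advance. Our bounds ask nothing of the norms and use no advance knowledge of the signals.

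## 5 PROOFS

The plan is to read a stochastic strategy off the optimality condition in (3), and then to show that it forces enough regret.

Several ingredients are borrowed.

- The prior $q$ is Shtarkov's distribution [15] for a Gaussian location family. Its normalizer $Z$ is the Wills functional; see Mourtada [11].
- Extracting a design from an optimality condition goes back to Kiefer and Wolfowitz [9]. Dadush et al. [3] combine an optimal Gaussian covariance with $K$-convexity in vector balancing, losing powers of $\ln n$.
- Lemma 2 uses the coupling of Khudiakova et al. [8].
- Lemma 3 adapts the proof of Pisier's $K$-convexity bound [12].

Until Section 5.4, $X$ is finite, $W$ is as in Section 2, and $T>0$ is fixed. The function $S$ is always that of the original problem. We change coordinates so that the minimizer in (3) is $K=I$, and write $Z:=Z(I)$. Let $\Pi$ be the Euclidean projection onto $W$, and put

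$$g(z):=z-\Pi z,\qquad h(v):=\max_{w\in W}w\cdot v .$$

Then $q\propto e^{-|g|^2/2}$ and $\nabla\ln q=-g$. For $z\sim q$ and $g=g(z)$, define

$$M:=I-\mathbf E\,gg',\qquad k:=\operatorname{tr}M .$$

### 5.1 The design

The map $\Pi$ is 1-Lipschitz and is the gradient of a convex function. So its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$.

**Lemma 1** *We have $M=\mathbf EJ$ and $\mathbf Eh(g)=k$. There is a distribution $\mu$ on $X$ with $M=T\Sigma_\mu$. Moreover, $k=T\max_x|x|^2>0$ and $G(T)=2\ln Z+k$.*

*Proof.* Integration by parts gives $\mathbf E\,gg'=I-\mathbf EJ$ and $\mathbf E(\Pi z\cdot g)=\mathbf E\operatorname{tr}J$. Also $h(g)=\Pi z\cdot g$, because $g$ is normal to $W$ at $\Pi z$. This proves the first sentence.

Next,

$$Z(K)=\det(2\pi K)^{-1/2}\int\exp\Big(-\tfrac12\min_{w\in W}(z-w)'K^{-1}(z-w)\Big)dz .$$

For symmetric $\Delta$, differentiation under the integral gives

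$$\frac d{ds}\,2\ln Z(I+s\Delta)\Big|_{s=0}=\mathbf E\,g'\Delta g-\operatorname{tr}\Delta=-\operatorname{tr}\Delta M .$$

Let $X^*$ be the set of longest signals. Since $K=I$ is optimal, $\operatorname{tr}\Delta M\le T\max_{x\in X^*}x'\Delta x$ for every symmetric $\Delta$. By separation, $M/T$ lies in the convex hull of $\{xx':x\in X^*\}$. This gives $\mu$, and taking traces gives the rest. ∎

### 5.2 Splitting a Gaussian vector

**Lemma 2** *The vector $z\sim q$ can be coupled with $\xi\sim N(0,I)$ so that $f:=\xi-g$ lies in $2W$ and $\mathbf E ff'\preceq2M$.*

*Proof.* Let $B$ be a Brownian motion independent of $z_0\sim q$. Set $\xi_0:=g(z_0)$ and solve

$$dz_s=-g(z_s)\,ds+\sqrt2\,dB_s,\qquad d\xi_s=-\xi_s\,ds+\sqrt2\,dB_s .$$

The Langevin diffusion $z_s$ is stationary and reversible with law $q$. Apply the spectral theorem to its generator and use $1-e^{-a}\le a$. For bounded Lipschitz $\psi$ this gives

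$$\mathbf E\big(\psi(z_s)-\psi(z_{s-\tau})\big)^2\le2\tau\,\mathbf E|\nabla\psi(z_0)|^2 .\tag{8}$$

The difference $v_s:=z_s-\xi_s$ satisfies $\dot v_s=\Pi z_s-v_s$ and $v_0=\Pi z_0$. Thus $v_s$ is the average of $\Pi z_{s-\tau}$ over a delay $\tau$ that is the minimum of $s$ and an independent standard exponential variable. In particular $v_s\in W$, and

$$f_s:=\xi_s-g(z_s)=\Pi z_s-v_s\in2W .$$

Fix $u\in\mathbb R^n$. Jensen's inequality, (8) with $\psi(z)=u\cdot\Pi z$, and $\mathbf E\tau\le1$ give

$$\mathbf E(u\cdot f_s)^2\le2\,\mathbf E|Ju|^2\le2u'Mu .$$

As $s\to\infty$, the law of $\xi_s$ tends to $N(0,I)$. Any weak limit point of $(z_s,\xi_s)$ is the required coupling. ∎

Put $R:=\mathbf Ef\xi'$. Expanding $\mathbf E(\xi-f)(\xi-f)'=I-M$ gives $R+R'=M+\mathbf Eff'$. Bessel's inequality gives $RR'\preceq\mathbf Eff'$. Therefore

$$R+R'\succeq M,\qquad RR'\preceq2M .\tag{9}$$

**Lemma 3** *For every integer $l\ge1$ there are functions $a_l,b_l,c_l$ of $\xi$ such that*

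$$\xi=a_l+b_l,\quad a_l=R\xi+c_l,\quad a_l\in8lW,\quad\mathbf Eh(b_l)\le4lk,\quad\mathbf Ec_lc_l'\preceq4^{-l}M .$$

*Proof.* By Bernstein's inequality, a polynomial $p$ of degree at most $l$ has $|\frac{dp}{d\rho}(0)|\le4l\max_{|\rho|\le1/4}|p(\rho)|$. By the Hahn–Banach theorem, this derivative is represented by a signed measure $\nu$ on $[-1/4,1/4]$ of total variation at most $4l$. The moment $\int\rho^jd\nu$ equals $1$ for $j=1$ and vanishes for the other $j\le l$. For $j>l$, its absolute value is at most $l4^{-l}\le2^{-l-1}$.

Let $\mathcal O_\rho\psi(\xi):=\mathbf E[\psi(\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi)\mid\xi]$, where $\tilde\xi$ is an independent copy of $\xi$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. With $\bar f:=\mathbf E[f\mid\xi]$ and $\bar g:=\mathbf E[g\mid\xi]$, define

$$a_l:=\int\mathcal O_\rho\bar f\,d\nu(\rho),\qquad b_l:=\int\mathcal O_\rho\bar g\,d\nu(\rho).$$

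Since $\bar f+\bar g=\xi$, we have $a_l+b_l=\xi$. Convexity and symmetry of $W$ give $a_l\in8lW$. Since $h$ is a norm, $\mathbf Eh(b_l)\le4l\,\mathbf Eh(g)=4lk$.

The degree-one component of $\bar f$ is $R\xi$. Orthogonality of the Hermite components now gives $\mathbf Ec_lc_l'\preceq4^{-l-1}\mathbf Eff'\preceq4^{-l}M$. ∎

### 5.3 What a stochastic Nature can force

Let $0<\theta<1$, and let $w$ be a random element of $W$. Then $\theta w$ is in the interior of $W$, so it comes from the original pool. Let $\mathcal D$ consist of $t$ observations generated from $\theta w$ and any distribution on $X$. The mutual information satisfies

$$\mathcal I(w;\mathcal D)\le\frac{S(t)}{2(1-\theta^2)} .\tag{10}$$

To see this, use the chain rule. Its $i$th term is the expected divergence between two laws on $\{-1,1\}$, with means $\theta w\cdot x_i$ and the Bayes prediction $p_i$. Both means lie in $[-\theta,\theta]$. The second derivative of the divergence in its first mean $a$ is $1/(1-a^2)$. So the $i$th term is at most $\mathbf E(\theta w\cdot x_i-p_i)^2/(2(1-\theta^2))$, and summing gives (10).

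For $0<m\le1$, let $Q_m$ be the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalues at least $m$. Let $d(m)$ be its rank.

**Lemma 4** *Suppose $d=d(m)\ge1$. Let $(w,V)$ be a random pair, where $w\in W$ and $V$ lies in the range of $Q_m$, with finite differential entropy $\operatorname{Ent}V$ there. For all $\lambda,t>0$ and $0<\theta<1$,*

$$\operatorname{Ent}V\le\frac{S(t)}{2(1-\theta^2)}+\frac d2\ln\Big(2\pi e\Big[\frac{\mathbf E|V-\lambda Q_mw|^2}{d}+\frac{\lambda^2T}{\theta^2mt}\Big]\Big).$$

*Proof.* We may assume that $t$ is an integer. Generate $\mathcal D$ from $\theta w$ and the distribution $\mu$ of Lemma 1, independently of $V$ given $w$. With $M^+$ the pseudoinverse, put

$$\hat V:=\frac{\lambda T}{\theta t}\,M^+Q_m\sum_{i\le t}y_ix_i .$$

Since $M=T\Sigma_\mu$, the conditional mean of $\hat V$ given $w$ is $\lambda Q_mw$. The trace of its conditional covariance is at most

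$$\frac{\lambda^2T}{\theta^2t}\operatorname{tr}M^+Q_m\le\frac{\lambda^2Td}{\theta^2mt}.$$

So $\mathbf E|V-\hat V|^2/d$ is at most the expression in square brackets. By data processing,

$$\mathcal I(w;\mathcal D)\ge\mathcal I(V;\hat V)\ge\operatorname{Ent}V-\operatorname{Ent}(V-\hat V).$$

Now use (10) and the fact that a Gaussian maximizes entropy for a given second moment. ∎

**Lemma 5** $k\le S^*(T)$.

*Proof.* Fix $m$ with $d=d(m)\ge1$. Let $l:=\lceil\log_2(8/m)\rceil$, so that $l\le4\ln(e/m)$. Apply Lemma 4 with

$$w=\frac{a_l}{8l},\qquad V=Q_mR\xi,\qquad\lambda=8l,\qquad\theta=\frac12,\qquad t=\frac{2^{18}\,T\ln^2(e/m)}{m^3}.$$

For a unit vector $u$ in the range of $Q_m$, (9) gives $|R'u|\ge u'Ru\ge m/2$. Hence $\operatorname{Ent}V\ge\frac d2\ln(2\pi e\,m^2/4)$.

The first term in the square brackets is $\mathbf E|Q_mc_l|^2/d\le4^{-l}\le m^2/64$. The second is $256\,l^2T/(mt)\le m^2/64$. Therefore $\frac d2\ln8\le\frac23S(t)$, and so $d(m)\le S(t)$.

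The eigenvalues of $M$ lie in $[0,1]$, so $k=\int_0^1d(m)\,dm\le S^*(T)$. ∎

**Lemma 6** *For every $\kappa\ge k$,*

$$G(T)\le S(T)+C\kappa\ln\big(2+S(T)/\kappa\big).$$

*Proof.* Put $Q:=Q_{1/8}$ and $d:=d(1/8)\le8k$. Choose a maximal family $w_1,\dots,w_N\in W$ with $|Q(w_i-w_j)|>\sqrt k$ for $i\ne j$. Then $W$ is covered by the sets $w_i+U$, where

$$U:=\{u\in2W:|Qu|\le\sqrt k\}.$$

*The number of translates.* We claim that for $0<\theta<1$,

$$\ln N\le\frac{S(T)}{2(1-\theta^2)}+Ck\ln\frac e\theta .\tag{11}$$

If $d=0$ then $N=1$. Otherwise let $w$ be uniform on the $w_i$, and let $V:=Qw+\zeta$. Here $\zeta$ is independent of $w$ and uniform on a centred cube of side $\sqrt{k/d}$ in the range of $Q$. The $N$ translated cubes are disjoint, so $\operatorname{Ent}V=\ln N+\frac d2\ln(k/d)$. Lemma 4 with $\lambda=1$ and $t=T$ gives

$$\ln N\le\frac{S(T)}{2(1-\theta^2)}+\frac d2\ln\Big(2\pi e\Big[\frac1{12}+\frac{8d}{\theta^2k}\Big]\Big),$$

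and (11) follows from $d\le8k$.

*The local widths of $U$.* For $l\ge1$, let $U_l:=\{u\in U:|u|\le2^l\sqrt k\}$. Let $h_l$ be its support function and $\omega_l:=\mathbf Eh_l(\xi)$ its Gaussian width. By Lemma 3,

$$\xi=b_l+c_l+QR\xi+(I-Q)R\xi .$$

We bound the expectation of $h_l$ on each summand.

- Since $U_l\subset2W$, we have $\mathbf Eh_l(b_l)\le8lk$.
- We have $\mathbf Eh_l(c_l)\le2^l\sqrt k\,\mathbf E|c_l|\le k$.
- By (9), $\mathbf Eh_l(QR\xi)\le\sqrt k\,\mathbf E|R\xi|\le\sqrt2\,k$.
- By (9), $(I-Q)R\xi$ is Gaussian with covariance $\preceq I/4$. Adding an independent centred Gaussian gives it the law of $\xi/2$. By Jensen's inequality, $\mathbf Eh_l((I-Q)R\xi)\le\omega_l/2$.

Summing and rearranging, we get $\omega_l\le21lk$.

*Covering $U$.* Sudakov's inequality [1] says that in a set of Gaussian width $\omega$, an $\epsilon$-separated subset has at most $\exp(C\omega^2/\epsilon^2)$ points.

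For $u_0\in U$, the part of $U$ within distance $2^{l+1}\sqrt k$ of $u_0$ lies in $u_0+2U_l$. This part can therefore be covered by at most $\exp(Cl^24^{-l}k)$ balls of radius $2^l\sqrt k$ centred in $U$. Start from one ball containing $U$ and refine down to $l=1$. Since $\sum_ll^24^{-l}<\infty$, this covers $U$ by at most $e^{Ck}$ translates of $2U_1$.

*The normalizer.* For compact $E$, put

$$z(E):=\int\max_{v\in E}\varphi_I(y-v)\,dy=\mathbf E\exp\max_{v\in E}\big(v\cdot\xi-|v|^2/2\big).$$

This functional is monotone, translation invariant, and subadditive under unions, and $z(W)=Z$. Gaussian concentration [1] gives $\mathbf Ee^{\psi(\xi)}\le e^{\mathbf E\psi(\xi)+\sigma^2/2}$ for $\sigma$-Lipschitz $\psi$. Hence $\ln z(2U_1)\le2\omega_1+8k\le50k$, and so $\ln Z\le\ln N+Ck$. With (11) and Lemma 1,

$$G(T)\le\frac{S(T)}{1-\theta^2}+Ck\ln\frac e\theta .\tag{12}$$

Taking $\theta^2=k/(S(T)+2k)$ proves the lemma for $\kappa=k$. The claimed bound increases with $\kappa$. ∎

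### 5.4 Theorems 1–3 and the Corollary

Each bound on $G$ below is uniform over finite sets of signals. By Section 2, it also bounds $A$ for the whole problem.

*Proof of Theorem 1.* We may assume $S^*(T)<\infty$. By Lemma 5 we can take $\kappa=S^*(T)$ in Lemma 6. Since $S(T)\le S^*(T)$, this gives $G(T)\le CS^*(T)$. Inequality (6) follows from

$$\int_0^1\big(u^{-3}\ln^2(e/u)\big)^\alpha du\le\int_0^\infty e^{-(1-3\alpha)s}(1+s)^{2/3}ds\le C(1-3\alpha)^{-5/3}.\qquad∎$$

*Proof of Theorem 2.* Fix $\beta\in(\alpha,1/3)$. For large $T$, the hypothesis and monotonicity give $S(t)\le2(t/T)^\beta S(T)$ for all $t\ge T$. So $S^*(T)=O(S(T))$, which proves the first claim. When $\alpha\le1/5$ we take $\beta=1/4$ and obtain $G(T)\le CS(T)$ for large $T$, with an absolute constant.

Write $k(T)$ for the number $k$ at horizon $T$. Using the minimizer for $T$ in the definition of $G(T/2)$ gives $G(T/2)\le G(T)-k(T)/2$. Fix an integer $r\ge1$. Telescoping shows that, for large $T$,

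$$\sum_{j=1}^rk(2^jT)\le2G(2^rT)\le CS(2^rT).$$

Thus $k(2^jT)\le CS(2^rT)/r$ for some $j\le r$. Apply Lemma 6 at that horizon:

$$G(T)\le G(2^jT)\le S(2^rT)\Big(1+\frac{C\ln(2r)}r\Big).$$

Therefore $\limsup A(T)/S(T)\le2^{\alpha r}(1+C\ln(2r)/r)$. If $\alpha=0$, let $r\to\infty$. Otherwise take $r=\lceil\sqrt{\ln(1/\alpha)/\alpha}\,\rceil$. ∎

*Proof of Theorem 3.* Since $M\preceq I$, we may take $\kappa=n$ in Lemma 6. ∎

*Proof of the Corollary.* (a) Sum the estimation errors to bound $S$, and use (6).

(b) By (7), $S(T)=O(T^{p/(2+p)})$. The exponent is below $1/3$, so $G$ and $A$ obey the same bound.

Suppose a tree of depth $D$ is shattered at scale $\gamma\le1$. This means that there are signals $x_t$ and levels $s_t$, depending on $\sigma_1,\dots,\sigma_{t-1}$, such that for each $\sigma\in\{\pm1\}^D$ some $w_\sigma\in W$ satisfies $\sigma_t(w_\sigma\cdot x_t-s_t)\ge\gamma$ for all $t$. Restrict the problem to these signals and put

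$$\ell_\sigma(z):=\sum_{t\le D}\ln\big(1+e^{-\sigma_t(z\cdot x_t-s_t)/\gamma}\big).$$

Let $K$ and $q$ be those for the horizon $D/(4\gamma^2)$. Since $\sum_\sigma e^{-\ell_\sigma}=1$, some $\sigma$ has $\int e^{-\ell_\sigma}q\le2^{-D}$. Each summand of $\ell_\sigma$ has second derivative at most $1/(4\gamma^2)$ in $z\cdot x_t$. The argument for (4), applied at $w_\sigma$, gives

$$D\ln2\le D\ln(1+e^{-1})+\tfrac12G\big(D/(4\gamma^2)\big).$$

Thus $D=O\big((D/\gamma^2)^{p/(2+p)}\big)$, that is, $D=O(\gamma^{-p})$.

(c) By (7), $S(T)\le2H(T^{-1/2})+1$. For the converse, fix $\theta\in(0,1)$ and put $\epsilon:=T^{-1/2}\ln^rT$. For some $\mu$ there are $N=e^{H(\epsilon)}$ experts that are $\epsilon$-separated. Let $w$ be uniform on them, and generate $T$ observations from $\theta w$.

Two laws on $\{\pm1\}$ with means $a,b$ have Hellinger affinity at most $1-(a-b)^2/8$. So maximum likelihood misidentifies $w$ with probability at most $Ne^{-T\theta^2\epsilon^2/8}\to0$. Fano's inequality and (10) give $S(T)\ge2(1-\theta^2-o(1))H(\epsilon)$.

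Since $\theta$ is arbitrary, $S(T)\sim2c(\frac12\ln T)^r$. Theorem 2 now applies with $\alpha=0$. ∎

### 5.5 Pools that are not symmetric

Theorem 1 also holds for any convex pool $F$ with $|f\cdot x|\le1/2$. Put $W:=F-F$. Then $F$ lies in a translate of $W$, and translating the experts does not affect (4).

Given a random $w\in W$, write $w=f_1-f_2$ with $f_1,f_2\in F$. Draw conditionally independent samples from $f_1$ and $f_2$. At each trial, choose by a fair coin either the first observation or the second with its response negated. The result is a sample from $w/2$.

Both $f_i$ have predictions in $[-1/2,1/2]$, so the proof of (10) applies to each of their samples. Hence (10) holds for $\theta=1/2$ with $S$ replaced by twice the stochastic regret of $F$. Lemma 5 and (12), used at $\theta=1/2$, then give (5).

### 5.6 Hilbert norms

*Proof of Theorem 4.* Theorem 1 of [17] bounds the regret against the unit ball by $a+\ln\det(I+\frac1a\sum_tx_tx_t')$, for any chosen $a>0$. The expression defining $P(T)$ is convex in $a$ and concave in $\mu$. The minimax theorem on finite sets of signals therefore gives $A(T)\le P(T)$.

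For the lower bound, note that $P(T)/\ln T\to\infty$, because $\Sigma_\mu$ can have any finite rank. Choose $\mu$ within $1$ of the supremum and work in the span of its support. Put $\Sigma:=\Sigma_\mu$ and

$$\Lambda(b):=\ln\det(I+T\Sigma/b),\qquad D(b):=\operatorname{tr}\,T\Sigma(bI+T\Sigma)^{-1}.$$

The minimizing $a$ satisfies $D(a)=a$. Fix $\delta\in(0,1/2)$ and let $b:=\max\{(1+\delta)a,\sqrt{P(T)\ln T}\}$. Then

$$b/\ln T\to\infty,\qquad D(b)\le\frac b{1+\delta},\qquad\Lambda(b)+D(b)\ge(1-\delta-o(1))P(T).\tag{13}$$

For the last inequality, multiplying the argument by $1+\delta$ reduces $\Lambda$ and $D$ by at most that factor. If instead $b=\sqrt{P(T)\ln T}$, use $\Lambda(b)\ge P(T)-1-b$.

Let $\psi$ be clipping to $[-\delta,\delta]$. Nature draws $v\sim N(0,I/b)$, then i.i.d. signals $x_t\sim\mu$ and responses $y_t=\pm1$ with mean $\psi(v\cdot x_t)$. Put $\eta_t:=y_t-\psi(v\cdot x_t)$.

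*Learner's loss.* We use the van Trees argument. Fix $x_t=x$, and let $s$ be the gradient in $v$ of the log joint density of $v$ and the first $t-1$ observations. Then

$$\mathbf Ess'\preceq bI+\frac{(t-1)\Sigma}{1-\delta^2}.$$

Integration by parts gives $\mathbf E[(p_t-\psi(v\cdot x))s]=\mathbf P(|v\cdot x|<\delta)\,x$. By the Cauchy–Schwarz inequality,

$$\mathbf E(p_t-\psi(v\cdot x))^2\ge(1-\delta^2-o(1))\,x'(bI+(t-1)\Sigma)^{-1}x .$$

Average over $x$, sum over $t$, and compare the sum with an integral:

$$\mathbf EL_T(\text{Learner})\ge\mathbf E|\eta|^2+(1-\delta^2-o(1))\Lambda(b).\tag{14}$$

*The best expert's loss.* Let $\mathbf X$ be the matrix with rows $x_t'$. Put

$$B:=(bI+\mathbf X'\mathbf X)^{-1}\mathbf X',\qquad\Gamma:=\mathbf XB,\qquad\tilde y:=\mathbf Xv+\eta,\qquad\hat w:=B\tilde y .$$

Given $\mathbf X$ and $v$, the $\eta_t$ are independent and centred, with variances in $[1-\delta^2,1]$. Hence

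$$\mathbf E\big(|\eta|^2-|\tilde y-\mathbf X\hat w|^2\big)\ge(1-\delta^2)\,\mathbf E\operatorname{tr}(2\Gamma-\Gamma^2)-\mathbf E\operatorname{tr}(\Gamma-\Gamma^2)\ge(1-2\delta^2)\,\mathbf E\operatorname{tr}\Gamma .\tag{15}$$

We have $\Gamma_{tt}=u_t/(1+u_t)$, where $u_t:=x_t'(bI+\sum_{i\ne t}x_ix_i')^{-1}x_t\le1/b$. Operator convexity of the inverse gives $\mathbf Eu_t\ge D(b)/T$. So $\mathbf E\operatorname{tr}\Gamma\ge D(b)/(1+1/b)$.

It remains to check that $\hat w$ is an admissible expert. Fix a small $\epsilon>0$. Because $b/\ln T\to\infty$, each of the following holds with probability $1-o(1/T)$; the concentration inequalities are in [1].

- $\tilde y=y$, by the Gaussian tail bound.
- $\operatorname{tr}\Gamma\le D(b)+\epsilon b$. By concavity in $\mathbf X'\mathbf X$, we have $\operatorname{tr}\Gamma\le D(b)+\sum_t(\zeta_t-\mathbf E\zeta_t)$, where $\zeta_t:=b\,x_t'(bI+T\Sigma)^{-2}x_t$. The $\zeta_t$ are independent, lie in $[0,1/b]$, and have total mean at most $b$, so Bernstein's tail bound applies.
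- $|B\mathbf Xv|\le(\operatorname{tr}\Gamma^2/b)^{1/2}+\epsilon$, by Gaussian concentration, since $\|B\mathbf X\|\le1$.
- $|\hat w|\le\big(|B\mathbf Xv|^2+\operatorname{tr}(\Gamma-\Gamma^2)/b\big)^{1/2}+\epsilon$. The square root bounds the mean of $|\hat w|$ given $\mathbf X$ and $v$. Also $|\hat w|$ is a convex $b^{-1/2}$-Lipschitz function of the bounded independent variables $\eta_t$, so it exceeds this mean by $\epsilon$ with probability at most $e^{-\epsilon^2b/C}$.

For $\epsilon$ small enough, these bounds and (13) give $|\hat w|\le1$. On the exceptional event, $\inf_WL_T\le L_T(0)=T$. Thus $\mathbf E\inf_WL_T\le\mathbf E|\tilde y-\mathbf X\hat w|^2+o(1)$.

By (13)–(15), the expected regret is at least $\big((1-2\delta^2)(1-\delta)-o(1)\big)P(T)$. Let $\delta\to0$. ∎

## 6 CONCLUSION

The agreement between adversarial and stochastic bounds in [5, 17] is a general property of convex pools. It holds in rate whenever the stochastic regret grows with an exponent below $1/3$, the exponent of isotonic regression. For symmetric pools it holds in the leading constant whenever that regret is slowly varying.

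Our strategy uses the horizon $T$. For infinite $X$ it is obtained by compactness, and we make no claim about computational efficiency. We do not know the best bound on $A(T)/S(T)$ for $0<\alpha<1/3$, or whether the logarithm in (5) can be removed.

# References

[1] S. Boucheron, G. Lugosi, and P. Massart (2013), *Concentration Inequalities*, Oxford University Press.

[2] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy (2026), Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628.

[3] D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann (2018), Balancing vectors in any norm, *in* "Proceedings, 59th IEEE Symposium on Foundations of Computer Science."

[4] D. J. Foster, A. Rakhlin, and K. Sridharan (2017), ZigZag: a new approach to adaptive online learning, arXiv:1704.04010.

[5] Y. Freund (1996), Predicting a binary sequence almost as well as the optimal biased coin, *in* "Proceedings, 9th Annual Conference on Computational Learning Theory," pp. 89–98.

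[6] P. Gaillard and S. Gerchinovitz (2015), A chaining algorithm for online nonparametric regression, *in* "Proceedings, 28th Conference on Learning Theory."

[7] D. Haussler and M. Opper (1997), Mutual information, metric entropy and cumulative relative entropy risk, *Ann. Statist.* **25**:2451–2492.

[8] K. A. Khudiakova, J. Maas, and F. Pedrotti (2024), $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, arXiv preprint.

[9] J. Kiefer and J. Wolfowitz (1960), The equivalence of two extremum problems, *Canad. J. Math.* **12**:363–366.

[10] W. Kotłowski, W. M. Koolen, and A. Malek (2016), Online isotonic regression, *in* "Proceedings, 29th Conference on Learning Theory."

[11] J. Mourtada (2023), Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

[12] G. Pisier (1989), *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press.

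[13] J. Qian, A. Rakhlin, and N. Zhivotovskiy (2024), Refined risk bounds for unbounded losses via transductive priors, arXiv:2410.21621.

[14] A. Rakhlin and K. Sridharan (2014), Online nonparametric regression, arXiv:1402.2594.

[15] Yu. M. Shtarkov (1987), Universal sequential coding of single messages, *Problems Inform. Transmission* **23**:175–186.

[16] A. W. van der Vaart and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

[17] V. Vovk (1998), Competitive on-line linear regression, *in* "Advances in Neural Information Processing Systems 10."

[18] V. Vovk (2001), Competitive on-line statistics, *Internat. Statist. Rev.* **69**:213–248.

[19] V. Vovk (2006), Metric entropy in competitive on-line prediction, arXiv:cs/0609045.

[20] Y. Yang and A. Barron (1999), Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27**:1564–1599.
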